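# Gaussian Actors for Concave Critics: Near-Optimal Exploration, Convex Bandits, and the Cost of Exact Softmax

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-free methods sample actions from the softmax of a critic, on the grounds that a Gaussian actor only approximates this distribution. We show that the approximation can be the better exploration policy. Suppose that the true action values and the critic are bounded and concave on a convex body in $\mathbb R^d$. We prove that an entropy-regularized Gaussian actor, run at a random multiple of a base temperature $\lambda\le 1/d$, has suboptimality $\tilde O(d(\lambda+\varepsilon^2/\lambda))$. Here $\varepsilon^2$ is the mean squared error of the critic on the actions that the actor plays. This lowers the dimension dependence of the decision-estimation coefficient for concave rewards from $d^4$ to the optimal $d^2$, up to logarithms.

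For contextual bandits with a realizable class of $N$ concave reward functions, we obtain regret $O(d\sqrt{T\log N}\log T)$, which is minimax optimal up to logarithms when $d$, $N$ and $T$ are large enough. For bandit convex optimization against an oblivious adversary, we obtain a nonconstructive bound of $\tilde O(d^{3/2}\sqrt T)$, improving on $\tilde O(d^{5/2}\sqrt T)$. In contrast, with the posterior-mean critic used by our contextual algorithm, exact softmax sampling has regret $\Omega((dT)^{2/3})$ on a class of two functions. This holds under every temperature rule, for $d\ge3$ and $T\ge d^5$.

## 1 Introduction

Entropy-regularized reinforcement learning turns a critic into a randomized policy. With continuous actions, the usual implementation fits a Gaussian actor (Haarnoja et al., 2018). The exact maximizer of the regularized objective is the softmax of the critic, and recent methods remove the actor and sample this distribution by Langevin dynamics (Anonymous, n.d.; Ki et al., 2026). The first of these papers introduces Deep Decoupled Softmax Q-Learning (DDSQ) and bounds the loss of continuous softmax under exact backups. During learning, however, the critic is wrong, and the policy must collect the data that correct it. Existing guarantees for this task assume covered sampling (Huang et al., 2026), or depend on an eluder dimension and an exploration gap (Dann et al., 2022). They leave open whether exact softmax is the right distribution to explore with.

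In this work, we answer this question for values that are concave in the action. This case is favorable to actor-free methods: the softmax is log-concave, and the volume-growth condition of the DDSQ analysis holds automatically. Nevertheless, exact softmax can lose a polynomial factor in the number of rounds, while a mixture of Gaussian actors is nearly optimal. Our contributions are the following.

- **Gaussian Actor Analysis.** In Section 3, we bound the suboptimality of a tempered Gaussian actor by its on-policy critic error. We assume only that the critic and the true values are bounded and concave. The policy is computed by concave maximization.

- **Regret Guarantees.** In Section 4, we reduce contextual bandits with concave rewards to online regression with concave predictions. For a realizable class of size $N$, the regret is $\tilde O(d\sqrt{T\log N})$. A minimax argument then gives $\tilde O(d^{3/2}\sqrt T)$ regret for bandit convex optimization against an oblivious adversary.

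- **Lower Bounds.** In Section 5, we show that the contextual rate is optimal up to logarithms for large $d$, $N$ and $T$. We also show that exact softmax sampling from the posterior-mean critic can have regret $\Omega((dT)^{2/3})$, however the temperature is chosen, when $d\ge3$ and $T\ge d^5$.

**Broader Relevance** The dimension dependence of adversarial bandit convex optimization is a long-standing question. The best previous bound that we know is $\tilde O(d^{5/2}\sqrt T)$ (Lattimore, 2020). Bubeck et al. (2017) conjectured that $\tilde O(d^{3/2}\sqrt T)$ is attainable, and Theorem 3 attains this rate, without a claim of computational efficiency. Bakhtiari et al. (2025) showed that the standard information-theoretic analysis cannot give a smaller exponent.

## 2 Preliminaries

**Concave Action Values.** The action space $\mathcal A\subset\mathbb R^d$ is a convex body. By John's theorem, we may choose affine coordinates in which $\mathbb B\subseteq\mathcal A\subseteq d\,\mathbb B$, where $\mathbb B$ is the Euclidean unit ball. The cube $[-1,1]^d$ already has this property. The gauge $\|x\|_{\mathcal A}=\inf\{t>0:x\in t\mathcal A\}$ then satisfies $|x|/d\le\|x\|_{\mathcal A}\le|x|$.

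Let $\mathcal C$ be the set of concave functions $\mathcal A\to[0,1]$. We assume no Lipschitz or smoothness bound. The letters $c,C$ denote positive absolute constants, and $\xi\sim\mathcal N(0,I_d)$.

**Contextual Bandits.** In round $t=1,\dots,T$, the learner sees a state $s_t$, which may depend on the past. It plays $a_t\in\mathcal A$ and receives a reward in $[0,1]$ with conditional mean $Q(s_t,a_t)$, where $Q(s,\cdot)\in\mathcal C$ for all $s$. The regret is

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Big[\sup_aQ(s_t,a)-Q(s_t,a_t)\Big].$$

By randomized rounding, the learner can turn each reward into a bit $y_t$ with the same mean. We take $T\ge2$ throughout.

**Posterior-Mean Critics.** Suppose that $Q$ belongs to a known class $\mathcal F$ of $N\ge2$ functions, each in $\mathcal C$ at every state. Put the uniform prior on $\mathcal F$, and let $g_t\in\mathcal C$ be the posterior mean of $Q(s_t,\cdot)$ given the earlier bits. The product of the predictive probabilities is at least $1/N$ times the true likelihood. Taking logarithms and expectations, and applying Pinsker's inequality, gives the standard bound

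$$\mathbb E\sum_{t=1}^T\big(g_t(a_t)-Q(s_t,a_t)\big)^2\le\tfrac12\log N.\tag{1}$$

**Softmax and Monotone Samplers.** The softmax of a critic $g$ has density proportional to $e^{g/\lambda}$ on $\mathcal A$. We call a distribution *monotone for $g$* if it is a mixture of uniform distributions on superlevel sets of $g$ and a distribution on $\arg\max g$.

By the layer-cake formula, every density that is a nondecreasing function of $g(a)$ is monotone. This covers softmax at any temperature, including the variance-normalized temperature of DDSQ, and mixtures of temperatures. Softmax resampling of uniform proposals and $\epsilon$-greedy sampling are also monotone.

**Decision-Estimation Coefficient.** Foster et al. (2021) measure the trade-off between reward and information by

$$\mathrm{dec}_\eta(\mathcal C)=\sup_{g\in\mathcal C}\inf_{\pi}\sup_{f\in\mathcal C}\Big[\sup f-\mathbb E_\pi f-\eta\,\mathbb E_\pi(f-g)^2\Big].$$

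Building on Lattimore (2020), they bound it by $\tilde O(d^4/\eta)$.

## 3 Gaussian Actor Analysis

Fix a base temperature $\lambda\in(0,1/d]$, and set

$$\ell=\log(e/\lambda),\qquad \tau=7\sqrt\ell,\qquad\delta=(\lambda/10)^9.$$

A Gaussian sample can leave $\mathcal A$, so we squash it radially and penalize the excess. The following extension is of the type used by Fokkema et al. (2024); see also Mhammedi (2022).

**Definition 1.** Let $\rho(x)=\max\{1,\|x\|_{\mathcal A}/(1-\delta)\}$ and $\sigma(x)=x/\rho(x)\in(1-\delta)\mathcal A$. The *extension* of $f\in\mathcal C$ to $\mathbb R^d$ is

$$\tilde f(x)=\rho(x)f(\sigma(x))-(1+1/\delta)(\rho(x)-1).$$

The extension is concave (Appendix A.1). Hence the entropy-regularized actor objective at temperature $\mu$,

$$\Psi(m,S)=\mathbb E\,\tilde g(m+S\xi)+\mu\log\det S,\qquad S\succ0,\tag{2}$$

is concave in $(m,S)$. This is the objective of Gaussian variational inference, whose concavity and stationarity conditions are classical (Opper & Archambeau, 2009; Challis & Barber, 2013).

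For a Lipschitz function $F:\mathbb R^d\to\mathbb R$ and a unit vector $u$, write $\xi_u=\langle\xi,u\rangle$. Gaussian integration by parts gives two expressions each for the average slope and the average curvature:

$$b_F(u)=\mathbb E\,\partial_uF(\xi)=\mathbb E[F(\xi)\xi_u],\qquad h_F(u)=-\mathbb E[\partial_uF(\xi)\,\xi_u]=\mathbb E[F(\xi)(1-\xi_u^2)].\tag{3}$$

**Definition 2.** Let $g\in\mathcal C$ and $\mu\in[\lambda,1/d]$. A pair $(m,S)$ with $|m|\le2d$ and $0\prec S\preceq2dI$ is a *$\mu$-actor for $g$* if the function $G(\xi)=\tilde g(m+S\xi)$ satisfies

$$|b_G(u)|\le\frac{\mu}{8\tau},\qquad|h_G(u)-\mu|\le\frac\mu8\qquad\text{for all unit }u.$$

**Lemma 1.** *The objective (2) has a maximizer, and every maximizer is a $\mu$-actor. Given evaluation oracles for $g$ and $\|\cdot\|_{\mathcal A}$, a $\mu$-actor can be found with probability $1-\beta$ in $\mathrm{poly}(d,1/\lambda,1/\beta)$ steps of projected stochastic gradient ascent.*

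**Definition 3.** Let $J=\lfloor\log_2(1/(\lambda d))\rfloor$ and $\lambda_j=2^j\lambda$ for $0\le j\le J$. Fix a $\lambda_j$-actor $(m_j,S_j)$ for each $j$. The *tempered Gaussian policy* $\pi_\lambda(g)$ draws $j$ with probability proportional to $2^{-j}$ and plays $\sigma(m_j+S_j\xi)$.

The weights apply inverse-gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020) to temperatures instead of actions. Our main result is the following.

**Theorem 1.** *Let $g\in\mathcal C$, $\lambda\in(0,1/d]$ and $\pi=\pi_\lambda(g)$. For every $f\in\mathcal C$,*

$$\sup f-\mathbb E_\pi f\ \le\ Cd\,\ell\left(\lambda+\frac{\mathbb E_\pi(f-g)^2}{\lambda}\right).\tag{4}$$

*Consequently, $\mathrm{dec}_\eta(\mathcal C)\le Cd^2\log^2(e\eta)/\eta$ for all $\eta\ge1$.*

The proof rests on a test of global optimality that uses only the moments (3).

**Lemma 2.** *Let $F:\mathbb R^d\to\mathbb R$ be concave and $\Lambda$-Lipschitz, and suppose that it attains its maximum. Let $\mu,\tau>0$ satisfy $\Lambda e^{-\tau^2/2}\le\mu/4$. If $|b_F(u)|\le\mu/(4\tau)$ and $|h_F(u)-\mu|\le\mu/4$ for all unit $u$, then*

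$$\max F-\mathbb EF(\xi)\le4\mu d.$$

The proofs are in Appendices A.2–A.4, and the argument has three steps. First, a concave function with a distant maximizer is almost monotone in that direction. If its average slope is also small, it cannot have the prescribed average curvature. This proves Lemma 2.

Second, the moments (3) are continuous in $L^2$. A critic that is accurate under its own actor therefore passes the hypotheses of Lemma 2 on to the true function.

Third, suppose that the critic underestimates the maximum by $D$. Then the actor at temperature about $D/d$ must see an error of order $D/(d\tau)$. This actor is played with probability about $\lambda d/D$, which gives (4).

The inequality also applies state by state in a Markov decision process (MDP).

**Corollary 1.** *Consider a $\gamma$-discounted MDP in which $Q^*(s,\cdot)$ and a critic $\hat Q(s,\cdot)$ are concave with values in $[0,V_{\max}]$ for all $s$. Let $\pi(\cdot|s)=\pi_\lambda(\hat Q(s,\cdot)/V_{\max})$, with actors chosen measurably, and let $d^\pi$ be its normalized discounted occupancy from $s_0$. Then*

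$$V^*(s_0)-V^\pi(s_0)\le\frac{Cd\,\ell}{1-\gamma}\left(\lambda V_{\max}+\frac{\mathbb E_{d^\pi}(\hat Q-Q^*)^2}{\lambda V_{\max}}\right).$$

This follows from (4) and the identity $V^*(s_0)-V^\pi(s_0)=(1-\gamma)^{-1}\mathbb E_{d^\pi}[V^*(s)-Q^*(s,a)]$ (Kakade & Langford, 2002). The bound contains no concentrability coefficient and no inverse volume.

## 4 Online Learning and Regret Guarantees

**Reduction to Regression.** Inequality (4) measures the critic error under the distribution that generates the data. It can therefore be summed along any learning process.

---

**Algorithm 1:** Tempered Gaussian exploration

**Input:** base temperature $\lambda$, online regression method with predictions in $\mathcal C$

For $t=1,\dots,T$:

1. Observe $s_t$ and obtain the critic $g_t\in\mathcal C$.
2. Draw $j\in\{0,\dots,J\}$ with probability proportional to $2^{-j}$.
3. Fit a $\lambda_j$-actor $(m,S)$ for $g_t$ by maximizing (2).
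4. Play $a_t=\sigma(m+S\xi)$ and pass the reward to the regression method.

---

**Theorem 2.** *Suppose that the critics $g_t\in\mathcal C$ satisfy $\mathbb E\sum_t(g_t(a_t)-Q(s_t,a_t))^2\le B$, where $B\ge1$. With $\lambda=\min\{1/d,\sqrt{B/T}\}$, Algorithm 1 has*

$$\mathrm{Reg}_T\le Cd\sqrt{TB}\,\log T.$$

*In particular, the posterior-mean critic of a realizable concave class of size $N$ gives $\mathrm{Reg}_T\le Cd\sqrt{T\log N}\log T$.*

*Proof.* If $\sqrt{B/T}>1/d$, then $d\sqrt{TB}>T$ and the claim is trivial. Otherwise, apply (4) to $f=Q(s_t,\cdot)$ and sum over $t$, using $\ell\le C\log T$. The last claim follows from (1). $\square$

**Remark 1.** By Lemma 1 with $\beta=1/T$, each round needs only $\mathrm{poly}(d,T)$ evaluations of the critic and the gauge. Rounds in which the fit fails add at most $1$ to the expected regret.

**Adversarial Rewards.** Now an oblivious adversary fixes $f_1,\dots,f_T\in\mathcal C$, together with the advice $a_t^1,\dots,a_t^N\in\mathcal A$ of $N\ge2$ experts. In round $t$, the learner sees the advice and plays $a_t$. It then observes $f_t(a_t)$, or an unbiased $[0,1]$-valued sample of this value.

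**Theorem 3.** *For every convex body $\mathcal A\subset\mathbb R^d$, there is a strategy such that, against every oblivious adversary,*

$$\max_{i\le N}\sum_{t=1}^Tf_t(a_t^i)-\mathbb E\sum_{t=1}^Tf_t(a_t)\le Cd\sqrt{T\log N}\,\log T.$$

*There is also a strategy without advice such that, for all $f_1,\dots,f_T\in\mathcal C$,*

$$\sup_{a\in\mathcal A}\sum_{t=1}^Tf_t(a)-\mathbb E\sum_{t=1}^Tf_t(a_t)\le Cd^{3/2}\sqrt T\,\log^{3/2}T.$$

The proof in Appendix A.5 inserts (4) into the information-theoretic argument of Russo & Van Roy (2016) and Bubeck et al. (2015). It uses a minimax theorem and does not give an efficient algorithm.

## 5 Lower Bounds and Discussions

**Optimality in the Dimension.** The factor $d$ in Theorems 1 and 2 cannot be improved, apart from logarithms.

**Theorem 4.** *Let $\mathcal A=[-1,1]^d$ with $d\ge24$.*

1. *If $\eta\ge d^3$, then $\mathrm{dec}_\eta(\mathcal C)\ge cd^2/\eta$.*
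2. *If $N\ge(2d)^8$ and $T\ge d^4\log N$, there are a state sequence and a concave class $\mathcal F$ of size at most $N$ such that every learner has $\mathrm{Reg}_T\ge cd\sqrt{T\log N/\log d}$ for some $Q\in\mathcal F$.*

The proof is in Appendix A.6. The hard functions are those used by Bakhtiari et al. (2025) to bound the information ratio from below. We select a subfamily of polynomial size, which turns their construction into a regret lower bound.

**The Cost of Exact Softmax.** We now keep the posterior-mean critic and replace the Gaussian actor by an actor-free sampler.

**Theorem 5.** *Let $\mathcal A=[0,1]^d$, $d\ge3$ and $T\ge d^5$. There is a single-state problem with Bernoulli rewards and a class $\mathcal F=\{Q,Q'\}\subset\mathcal C$ with the following property. Suppose that in each round the learner samples from a distribution that is monotone for the posterior-mean critic, chosen in any way from the history. If $Q$ is the true function, then*

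$$\mathrm{Reg}_T\ge(dT)^{2/3}/360.$$

On the same problem, Algorithm 1 has regret $O(d\sqrt T\log T)$. The proof is in Appendix A.7.

In this example, the wrong hypothesis places a steep drop in front of the optimum. A cold softmax hardly enters the drop, and a hot softmax spends its mass on the much larger region far from it. The drop therefore stays in the critic for a long time. A Gaussian actor behaves differently: by (3), any curvature that limits its spread is visible in the values it samples.

**Level Sets, Online Newton and Tempered Actors: A Comparison** Bubeck & Eldan (2016) introduced multi-scale exploration of convex functions. Lattimore (2020) built exploration distributions from the surfaces of level sets and obtained an information ratio of $\tilde O(d^4)$. Through the decision-estimation coefficient, this yields contextual regret $\tilde O(d^2\sqrt{T\log N})$, which Theorem 2 improves by a factor of $d$.

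Lattimore & György (2023) and Fokkema et al. (2024) estimate Gaussian-smoothed gradients and Hessians from function values, as in (3), and use them in online Newton steps. They reach $\tilde O(d^{3/2}\sqrt T)$ for a fixed stochastic objective, either without constraints or on suitable domains. Our Gaussians are instead fitted to a given critic, and Lemma 2 applies to all concave alternatives at once. This is what allows contexts and adversarial rewards.

Zhu & Mineiro (2022) reduce continuous-action contextual bandits to regression without concavity. They compete with distributions of bounded density, and approximating the best action in this way can cost a factor exponential in $d$.

## 6 Conclusion and Future Work

For bounded concave action values, entropy-regularized Gaussian actors at random temperatures attain the optimal worst-case trade-off between reward and information, up to logarithms. Exact softmax sampling from the same posterior-mean critic does not. Matching the softmax distribution more closely can therefore make exploration worse.

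The results have several limits. They do not cover multimodal critics. Theorem 5 concerns monotone samplers, so it does not cover a Langevin chain stopped before it mixes. Corollary 1 controls a multi-step policy through its error against $Q^*$, but does not show how to make that error small. Finally, we neither prove that $d^{3/2}$ is optimal without contexts nor attain it efficiently against an adversary.

## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- Anonymous. Softmax for continuous actions: Optimality, MCMC sampling, and actor-free control. Manuscript, n.d.
- A. Bakhtiari, T. Lattimore and C. Szepesvári. Thompson sampling for bandit convex optimisation. COLT, 2025.
- S. Bubeck, O. Dekel, T. Koren and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT, 2015.
- S. Bubeck and R. Eldan. Multi-scale exploration of convex functions and bandit convex optimization. COLT, 2016.
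- S. Bubeck, Y. T. Lee and R. Eldan. Kernel-based methods for bandit convex optimization. STOC, 2017.
- E. Challis and D. Barber. Gaussian Kullback–Leibler approximate inference. JMLR, 2013.
- C. Dann, Y. Mansour, M. Mohri, A. Sekhari and K. Sridharan. Guarantees for epsilon-greedy reinforcement learning with function approximation. ICML, 2022.
- H. Fokkema, D. van der Hoeven, T. Lattimore and J. Mayo. Online Newton method for bandit convex optimisation. COLT, 2024.
- D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- T. Haarnoja, A. Zhou, P. Abbeel and S. Levine. Soft actor-critic: Off-policy maximum entropy deep reinforcement learning with a stochastic actor. ICML, 2018.
- K. Huang, L. Kang, H. Shu and J. Ying. Neural actor–critic learning with minimax critics and reflected Langevin sampling. arXiv:2611.03352, 2026.
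- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
- D. Ki, H.-J. Ahn, K. Kim and B.-J. Lee. Direct soft-policy sampling via Langevin dynamics. arXiv:2602.07873, 2026.
- T. Lattimore. Improved regret for zeroth-order adversarial bandit convex optimisation. Mathematical Statistics and Learning, 2020.
- T. Lattimore and A. György. A second-order method for stochastic bandit convex optimisation. COLT, 2023.
- Z. Mhammedi. Efficient projection-free online convex optimization with membership oracle. COLT, 2022.
- A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM Journal on Optimization, 2009.
- M. Opper and C. Archambeau. The variational Gaussian approximation revisited. Neural Computation, 2009.
- D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
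- Y. Zhu and P. Mineiro. Contextual bandits with smooth regret: Efficient learning in continuous action spaces. ICML, 2022.

## A Appendix: Proofs

### A.1 Properties of the Extension

**Lemma 3.** *For $f\in\mathcal C$, the extension $\tilde f$ is concave, is $(3/\delta)$-Lipschitz, and attains its maximum. Moreover,*

$$\tilde f\le f\circ\sigma-(\rho-1)/\delta,\qquad\max\tilde f=\max_{(1-\delta)\mathcal A}f\ge\sup f-\delta.\tag{5}$$

*Proof.* Put $M=1+1/\delta$. The function $tf(x/t)-M(t-1)$ is jointly concave on the convex set $\{(x,t):t\ge\rho(x)\}$.

For fixed $x$, the map $t\mapsto tf(x/t)$ is concave and nonnegative for $t\ge(1-\delta)\rho(x)$. At $t=\rho(x)$ it is at most $\rho(x)$. Its slope to the right of $\rho(x)$ is therefore at most $1/\delta<M$. Hence

$$\tilde f(x)=\max_{t\ge\rho(x)}\big[tf(x/t)-M(t-1)\big],$$

which is concave in $x$.

Since $\tilde f(x)\ge-2M|x|$ on $\mathbb R^d$, every supergradient has norm at most $2M\le3/\delta$. The first part of (5) follows from $f\le1$. Together with $\tilde f=f$ on the compact set $(1-\delta)\mathcal A$, it identifies the maximum. Finally, $f((1-\delta)a)\ge(1-\delta)f(a)$ for all $a\in\mathcal A$. $\square$

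If $0\prec S\preceq2dI$, it follows that $\xi\mapsto\tilde f(m+S\xi)$ is $\Lambda$-Lipschitz with $\Lambda=6d/\delta$. Using $d\le1/\lambda$, we get

$$\log(4\Lambda/\lambda)\le\log(24\cdot10^9)+11\log(1/\lambda)\le24\ell\le\tau^2/2.$$

Thus the condition $\Lambda e^{-\tau^2/2}\le\mu/4$ of Lemma 2 holds for every $\mu\ge\lambda$.

### A.2 Proof of Lemma 1

**Step 1: Existence and stationarity.** Write $X=m+S\xi$. By (5), $\tilde g(x)\le1-(|x|/d-1)/\delta$. Also,

$$\mathbb E|X|\ge\max\big\{|m|,\sqrt{2/\pi}\,\|S\|_{\rm op}\big\}.\tag{6}$$

So $\Psi\to-\infty$ as $|m|+\|S\|_{\rm op}\to\infty$ or as $S$ becomes singular, and a maximizer exists.

For a unit vector $u$ and $|t|\le1/2$, define

$$\varphi_1(t)=\mathbb EG(\xi+tu),\qquad\varphi_2(t)=\mathbb EG(\xi+t\xi_uu)+\mu\log(1+t).$$

After adding $\mu\log\det S$, each is the value of (2) at another nondegenerate Gaussian. Their derivatives at zero are $b_G(u)$ and $\mu-h_G(u)$. Both vanish at a maximizer.

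**Step 2: Size of a maximizer.** For any $z$, concavity gives

$$G(z)-\mathbb EG\le\mathbb E\langle\nabla G(\xi),z-\xi\rangle=\mu d\le1.$$

By (5), $\mathbb E\rho(X)\le1+\delta$, so $\mathbb E|X|\le d(1-\delta)\mathbb E\rho(X)\le d$. Now (6) gives $|m|\le d$ and $\|S\|_{\rm op}\le2d$. The maximizer is therefore a $\mu$-actor. In addition, $\mu=h_G(u)\le(3/\delta)|Su|$ for all unit $u$, so $S\succeq(\lambda\delta/3)I$.

**Step 3: Computation.** Run projected stochastic gradient ascent on the convex set

$$\{(m,S):|m|\le2d,\ (\lambda\delta/3)I\preceq S\preceq2dI\},$$

which contains the maximizer. Unbiased gradient estimates are $\tilde g(X)S^{-1}\xi$ for $m$, and the symmetric part of $\tilde g(X)S^{-1}(\xi\xi^\top-I)+\mu S^{-1}$ for $S$.

The diameter $R_0$ of the set and a bound $R_1^2$ on the second moments of these estimates are polynomial in $d$ and $1/\lambda$. After $n$ steps, the averaged iterate has expected suboptimality at most $CR_0R_1/\sqrt n$ (Nemirovski et al., 2009). By Markov's inequality, $\mathrm{poly}(d,1/\lambda,1/\epsilon,1/\beta)$ steps give an $\epsilon$-maximizer with probability $1-\beta$.

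At such a point, $\varphi_i(t)\le\varphi_i(0)+\epsilon$. After integrating out $u^\perp$, each expectation in $\varphi_i$ is a one-dimensional Gaussian integral of a $\Lambda$-Lipschitz function. Differentiating the Gaussian density gives $|\varphi_i''|\le C\Lambda$ on $[-1/2,1/2]$. Taking $t=\pm\sqrt{\epsilon/\Lambda}$ yields $|\varphi_i'(0)|\le C\sqrt{\Lambda\epsilon}$. The choice $\epsilon=c\lambda^2/(\tau^2\Lambda)$ gives a $\mu$-actor. $\square$

### A.3 Proof of Lemma 2

Let $z$ maximize $F$, and write $z=Ru$ with $R\ge0$ and $|u|=1$. Summing $h_F$ over an orthonormal basis gives

$$-\mathbb E\langle\nabla F(\xi),\xi\rangle\le5\mu d/4.\tag{7}$$

**Step 1: The maximizer is close.** Assume that $R>0$, and define

$$\psi(\xi)=F(\xi)-\langle\nabla F(\xi),\xi\rangle-F(0).$$

Concavity gives $\psi\ge0$. Jensen's inequality and (7) give $\mathbb E\psi\le5\mu d/4$. Since

$$F(0)\le F(z)\le F(\xi)+\langle\nabla F(\xi),z-\xi\rangle,$$

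we have $R\,\partial_uF(\xi)\ge-\psi(\xi)$ almost surely. This bounds the negative part of $\partial_uF$, and hence

$$\mathbb E|\partial_uF|=b_F(u)+2\,\mathbb E(\partial_uF)_-\le\frac{\mu}{4\tau}+\frac{5\mu d}{2R}.$$

On the other hand, splitting according to whether $|\xi_u|\le\tau$ gives

$$\frac{3\mu}4\le h_F(u)\le\tau\,\mathbb E|\partial_uF|+\Lambda\,\mathbb E\big[|\xi_u|\mathbf 1\{|\xi_u|>\tau\}\big]\le\tau\,\mathbb E|\partial_uF|+\frac\mu4.$$

So $\mathbb E|\partial_uF|\ge\mu/(2\tau)$. Comparing the two bounds yields $R\le10d\tau$.

**Step 2: The gap is small.** By concavity and (7),

$$F(z)-\mathbb EF\le\mathbb E\langle\nabla F(\xi),z-\xi\rangle\le R\,|b_F(u)|+\frac{5\mu d}4\le\frac{5\mu d}2+\frac{5\mu d}4\le4\mu d.\qquad\square$$

### A.4 Proof of Theorem 1

**Notation.** Let $X_j=m_j+S_j\xi$, $G_j(\xi)=\tilde g(X_j)$ and $F_j(\xi)=\tilde f(X_j)$. Let $w_j\in[2^{-j-1},2^{-j}]$ be the probability of index $j$. Put

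$$\varepsilon_j^2=\mathbb E(f-g)^2(\sigma(X_j)),\qquad\varepsilon^2=\sum_jw_j\varepsilon_j^2=\mathbb E_\pi(f-g)^2,\qquad D=\max\tilde f-\max\tilde g\le1.$$

**Step 1: The cost of each actor.** Lemma 2 applies to $G_j$ and gives

$$\max\tilde g-\mathbb EG_j\le4\lambda_jd\le4.\tag{8}$$

Since $g\circ\sigma\ge\tilde g$, it follows that

$$\max\tilde g-\mathbb E_\pi g\le\sum_j4w_j\lambda_jd\le4(J+1)\lambda d\le6\ell\lambda d.\tag{9}$$

**Step 2: Squashing is negligible.** Let $Y=\rho(X_j)-1\ge0$. By (5) and (8), $\mathbb EY\le4\delta$. Since $Y\le2|X_j|$ and $\mathbb E|\xi|^4\le3d^2$, we also have $\|Y\|_4\le10d^{3/2}$. Hölder's inequality gives

$$\|Y\|_2\le\|Y\|_1^{1/3}\|Y\|_4^{2/3}\le8d\delta^{1/3}\le\frac{\lambda^2}{125}\le\frac{\lambda}{16\tau},$$

where the last step uses $\lambda\sqrt\ell\le1$. Because $\tilde f-\tilde g=\rho\cdot(f-g)\circ\sigma$ and $|f-g|\le1$,

$$\|F_j-G_j\|_2\le\varepsilon_j+\frac{\lambda}{16\tau}.$$

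**Step 3: Accuracy at one temperature bounds $D$.** Suppose that $\varepsilon_j\le\lambda_j/(16\tau)$. Then $\|F_j-G_j\|_2\le\lambda_j/(8\tau)$. Apply Cauchy–Schwarz in (3), with $\|\xi_u\|_2=1$ and $\|1-\xi_u^2\|_2=\sqrt2$. For all unit $u$, we obtain

$$|b_{F_j}(u)|\le\frac{\lambda_j}{4\tau},\qquad|h_{F_j}(u)-\lambda_j|\le\frac{\lambda_j}8+\frac{\sqrt2\lambda_j}{8\tau}\le\frac{\lambda_j}4.$$

Lemma 2 now applies to $F_j$, so

$$\max\tilde f\le\mathbb EF_j+4\lambda_jd\le\mathbb EG_j+5\lambda_jd\le\max\tilde g+5\lambda_jd.$$

In other words,

$$D>5\lambda_jd\quad\Longrightarrow\quad\varepsilon_j>\frac{\lambda_j}{16\tau}.\tag{10}$$

**Step 4: Choosing the temperature.** Suppose that $D>5\lambda d$, and let $j$ be the largest index with $D>5\lambda_jd$. Since $\lambda_Jd>1/2$ and $D\le1$, we have $j<J$. Therefore $D\le10\lambda_jd$. By (10),

$$\varepsilon^2\ge w_j\varepsilon_j^2\ge\frac{\lambda}{2\lambda_j}\cdot\frac{\lambda_j^2}{256\tau^2}\ge\frac{\lambda D}{5120\,d\tau^2}.$$

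In all cases, then, $D\le5\lambda d+5120\,d\tau^2\varepsilon^2/\lambda$.

**Step 5: Conclusion.** By (5),

$$\sup f-\mathbb E_\pi f\le\delta+D+(\max\tilde g-\mathbb E_\pi g)+\mathbb E_\pi(g-f).$$

Here $\delta\le\lambda$, and the last term is at most $\varepsilon\le\lambda+\varepsilon^2/\lambda$. Step 4 and (9) prove (4).

For the second claim, let $C_0\ge1$ be the constant in (4), and set $\lambda=C_0d\log(e\eta)/\eta$. If $\lambda>1/d$, the claimed bound exceeds $1$ and is trivial. Otherwise $\ell\le\log(e\eta)$, so $C_0d\ell/\lambda\le\eta$. Then (4) gives $\mathrm{dec}_\eta(\mathcal C)\le C_0^2d^2\log^2(e\eta)/\eta$. $\square$

### A.5 Proof of Theorem 3

Set $\lambda=\sqrt{(\log N)/T}$. We may assume that $\lambda\le1/d$, since otherwise the first bound is trivial. All strategies below play in $\mathcal A_\delta=(1-\delta)\mathcal A$ and use the rewards only through the rounded bits $y_t$.

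**Step 1: Bayesian regret.** Take a finitely supported prior on sequences of rewards and advice. Let $i^*$ be the best expert in hindsight, and let $\mathcal H_t$ be the history including the advice of round $t$. Define

$$p_{t,i}=\Pr(i^*=i\mid\mathcal H_t),\qquad f_{t,i}=\mathbb E[f_t\mid\mathcal H_t,i^*=i],\qquad g_t=\sum_ip_{t,i}f_{t,i},$$

omitting indices with $p_{t,i}=0$. The functions $f_{t,i}$ and $g_t$ belong to $\mathcal C$. Play $a_t\sim\pi_t=\pi_\lambda(g_t)$. By (4), the conditional expected regret of the round is

$$\sum_ip_{t,i}\big[f_{t,i}(a_t^i)-\mathbb E_{\pi_t}f_{t,i}\big]\le Cd\,\ell\Big(\lambda+\frac1\lambda\sum_ip_{t,i}\,\mathbb E_{\pi_t}(f_{t,i}-g_t)^2\Big).$$

Given $\mathcal H_t$ and $a_t$, the bit $y_t$ has mean $g_t(a_t)$. Given also $i^*=i$, it has mean $f_{t,i}(a_t)$. By Pinsker's inequality, the expectation of the last sum is at most half the mutual information $I(i^*;a_t,y_t\mid\mathcal H_t)$. By the chain rule, these informations sum to at most $\log N$. The Bayesian regret is therefore at most $B_0=Cd\sqrt{T\log N}\log T$.

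**Step 2: Finitely many adversaries.** Let $\Omega$ be a finite set of sequences. The regret vectors of randomized strategies form a bounded convex subset of $\mathbb R^\Omega$. By Step 1 and the finite-dimensional minimax theorem, some strategy has regret at most $B_0+1$ on every sequence in $\Omega$.

**Step 3: Discretization.** Every $f\in\mathcal C$ is $(1/\delta)$-Lipschitz on $\mathcal A_\delta$, because $\mathcal A_\delta+\delta\mathbb B\subseteq\mathcal A$. Replace each piece of advice $a$ by a point nearest to $(1-\delta)a$ in a finite $\delta^2$-net of $\mathcal A_\delta$. This lowers each expert's total reward by at most $2\delta T\le2\lambda T$.

By the Arzelà–Ascoli theorem, a finite subset of $\mathcal C$ approximates all of $\mathcal C$ within $T^{-2}$ on $\mathcal A_\delta$. Apply Step 2 to the sequences built from this subset and the net. A run against an arbitrary sequence can be coupled with a run against its approximation so that all bits agree with probability at least $1-1/T$. The two regrets then differ by at most $3$. This proves the first bound.

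**Step 4: Fixed actions.** We may assume that $d\le T$. Use as constant experts a $T^{-2}$-net of $(1-1/T)\mathcal A$ with at most $(1+2dT^2)^d$ points. By the Lipschitz bound of Step 3, with $1/T$ in place of $\delta$, the best of them is within $2$ of the best fixed action. Since $\log N\le Cd\log T$, the second bound follows. $\square$

### A.6 Proof of Theorem 4

**Step 1: The family.** Let $\sqrt d\,\theta$ be uniform on a multiset of at most $(2d)^8$ sign vectors with 8-wise independent uniform coordinates. To construct one, evaluate all polynomials of degree at most $7$ at $d$ distinct points of a field of size $2^r\in[d,2d)$, and keep one bit of each value.

Write $x=a/\sqrt d$, so that $|x|\le1=|\theta|$. With $\kappa=\sqrt{1+2/d}$ and $\alpha\in(0,1/2]$, define

$$u_\theta(x)=\tfrac12(\kappa-|x-\theta|)_+^2,\qquad f_0=\tfrac12-\tfrac\alpha2|x|^2,\qquad f_\theta=f_0+\alpha u_\theta.$$

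Direct minimization over $v$ shows that

$$\tfrac12|x|^2-u_\theta(x)=\inf_{0<v\le1}\left[\frac{|x-(1-v)\theta|^2}{2v}-\frac{1-v}d\right].$$

The bracket is jointly convex in $(x,v)$ and at least $-1/d$. Hence $f_\theta$ is concave and takes values in $[1/4,3/4]$. Its maximum is $1/2+\alpha/d$, attained at $x=\theta$. In particular,

$$\max f_\theta-f_\theta\ge\alpha(1/d-u_\theta).\tag{11}$$

**Step 2: Every action is uninformative on average.** Write $x=|x|e$ with $|e|=1$, and put $Z=\sqrt d\langle e,\theta\rangle$. Then $|x-\theta|\ge\sqrt{1-Z^2/d}\ge1-Z^2/d$. Since $\kappa\le1+1/d$, we get $u_\theta(x)\le(1+Z^2)^2/(2d^2)$.

The even moments of $Z$ up to order $8$ are those of a normalized Rademacher sum, so they are at most the Gaussian moments. Thus, for every $x$,

$$\mathbb E_\theta\,u_\theta(x)\le3/d^2,\qquad\mathbb E_\theta\,u_\theta(x)^2\le47/d^4.\tag{12}$$

For part 1, take the critic $f_0$ and $\alpha=d^3/(188\eta)$. For every $\pi$, the average over $\theta$ of the expression defining $\mathrm{dec}_\eta$ is at least

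$$\frac\alpha{2d}-\frac{47\eta\alpha^2}{d^4}=\frac{d^2}{752\eta}.$$

**Step 3: One state.** Consider $n\ge d^4$ rounds with Bernoulli rewards, and set $\alpha=d^2/(45\sqrt n)$. Let $P_0$ and $P_\theta$ be the laws of the history under $f_0$ and $f_\theta$. For $q\in[1/4,3/4]$,

$$\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))\le\tfrac{16}3(p-q)^2.\tag{13}$$

By (12) and the chain rule, $\mathbb E_\theta\mathrm{KL}(P_0\|P_\theta)\le1/8$. Hence $\mathbb E_\theta\mathrm{TV}(P_0,P_\theta)\le1/4$.

Let $U_\theta$ be the fraction of rounds in which $u_\theta(x_t)>1/(2d)$. By (12) and Markov's inequality, $\mathbb E_\theta\mathbb E_{P_0}U_\theta\le6/d\le1/4$. Therefore $\mathbb E_\theta\mathbb E_{P_\theta}U_\theta\le1/2$. By (11), the average regret is at least $n\alpha/(4d)=d\sqrt n/180$.

**Step 4: Many states.** Use $k=\lfloor\log N/(8\log(2d))\rfloor\ge1$ states with independent parameters $\theta$. The resulting class has at most $N$ members. Present each state for $n=\lfloor T/k\rfloor\ge d^4$ rounds, and fill any remaining rounds arbitrarily. Step 3 applies to each state conditionally on the other parameters. The average regret is thus at least $kd\sqrt n/180\ge cd\sqrt{T\log N/\log d}$. $\square$

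### A.7 Proof of Theorem 5

Let $z(a)=\sum_ia_i$ and $\zeta=(d^5/T)^{1/3}/30\le1/30$. Define

$$Q=\frac34-\frac{z}{4d},\qquad W=\frac14\Big(1-\frac z\zeta\Big)_+,\qquad Q'=Q-W.$$

Both $Q$ and $Q'$ are concave with values in $[1/4,3/4]$. The posterior-mean critic is $g=Q-wW$, where $w$ is the posterior weight of $Q'$.

**Step 1: Monotone samplers rarely test the drop.** We claim that if $w\ge1/4$, then every distribution $\pi$ that is monotone for $g$ satisfies

$$\pi(z<\zeta)\le\frac13,\qquad\mathbb E_\pi W^2\le\frac{864\,\zeta^3}{d^5}.\tag{14}$$

As a function of $z$, the critic has slope $w/(4\zeta)-1/(4d)\ge1/(32\zeta)$ below $\zeta$, and slope $-1/(4d)$ above $\zeta$. Its maximizers have $z=\zeta$, where (14) is trivial.

It remains to treat the uniform distribution on $\{g\ge\max g-b/(4d)\}$ for $b>0$. This set has the form $\{\zeta-b'\le z\le\zeta+b\}$ with $b'\le8\zeta b/d$. On it, $W\le2b/d$. We measure volume in units of $1/d!$, so that $\{z\le v\}$ has volume $v^d$ for $0\le v\le1$.

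Suppose first that $\zeta+b\le1$. The part of the set with $z<\zeta$ has volume at most $d\zeta^{d-1}b'\le8\zeta^db$. The rest has volume

$$(\zeta+b)^d-\zeta^d\ge\max\Big\{d\zeta^{d-1}b,\ \tbinom d3\zeta^{d-3}b^3\Big\}.$$

Since $\binom d3\ge d^3/27$, it follows that

$$\pi(z<\zeta)\le\min\Big\{\frac{8\zeta}d,\ \frac{216\,\zeta^3}{d^3b^2}\Big\}.$$

Together with $W^2\le4b^2/d^2$, this gives (14).

If $\zeta+b>1$, then $\pi(z<\zeta)\le\zeta^d/(1-\zeta^d)\le2\zeta^d$. Since $W\le1/4$, we get $\mathbb E_\pi W^2\le\zeta^d/8\le8^{2-d}\zeta^3$. This also gives (14), because $d^58^{2-d}\le864$ for $d\ge3$.

**Step 2: The posterior stays wrong.** Let $L_t$ be the likelihood ratio of $Q'$ to $Q$ after $t$ rounds, and let $\nu$ be the first $t$ with $L_t<1/3$. In every round $t\le\nu$, we have $w=L_{t-1}/(1+L_{t-1})\ge1/4$.

Let $P$ and $P'$ be the laws under $Q$ and $Q'$ of the history stopped at $\min\{\nu,T\}$. By (13) and (14),

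$$\mathrm{KL}(P\|P')\le\frac{16}3\cdot\frac{864\,\zeta^3T}{d^5}=\frac{4608}{27000}<\frac29.$$

Hence $\mathrm{TV}(P,P')\le1/3$. For the event $E=\{\nu\le T\}$, we have $P'(E)=\mathbb E_P[L_\nu\mathbf 1_E]\le P(E)/3$. Thus $\frac23P(E)\le\frac13$, and $P(E)\le1/2$.

**Step 3: Regret.** Under $Q$, an action has regret $z/(4d)$. By (14), each round $t\le\nu$ has conditional expected regret at least $\zeta/(6d)$. Therefore

$$\mathrm{Reg}_T\ge\frac T2\cdot\frac\zeta{6d}=\frac{(dT)^{2/3}}{360}.\qquad\square$$
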